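# Sharp limits on the design of penalty functions for optimal control of linear systems under rough output constraints

Claude

*Autonomous unpublished manuscript*

***Abstract*— This paper determines which interior penalties keep the output of a linear time-varying system away from its bounds when the output carries a known sample path of fractional Brownian motion of index $H\in(0,1)$. The input is bounded, and a strictly feasible control is assumed to exist. The answer is an integral test on the output penalty $\gamma_y$, valid for almost every path and for all such problems at once. If $\int_0^1\gamma_y'(1-s^H)\,ds$ diverges, every penalized solution is strictly interior. If it converges, then in every convex problem with a binding output constraint, and for all small penalty weights, the solution touches the bound and the usual two-point boundary value problem has no admissible solution. The logarithmic penalty fails the test for every $H$. For Brownian paths, the penalties of Malisani, Chaplais and Petit, proposed with exponent $n_y>2$, pass it exactly when $n_y\ge2$. For convex problems with a binding constraint and penalties that pass the test, the distance to the bound is also estimated from both sides, in probability.**

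## I. INTRODUCTION

This paper asks how weak an interior penalty can be if it must turn a constrained optimal control problem into an unconstrained one. The systems considered are linear and time-varying, with one bounded input and one bounded output.

An interior method adds to the cost the integral of a function that blows up at the constraints. If the penalized solution stays strictly inside the constraints, it satisfies an ordinary two-point boundary value problem, and no sequence of constrained arcs has to be guessed. In continuous time this interiority needs a proof, since an unbounded function may have a finite integral.

Bonnans and Guilbaud [2] proved it for input constraints and logarithmic penalties. Malisani, Chaplais and Petit [1] included an output constraint. Their penalty grows like the distance to the bound raised to the power $-n_y/2$, with $n_y>2$. Their proof rests on a lower estimate of the time that a touching output spends near its bound. The approach was extended to nonlinear systems in [3]. Malisani [4], [5] then showed that, for smooth constraint functions, the logarithm suffices. Schiela [6] obtains strict feasibility for rational barriers whose order is large relative to the Hölder exponent of the states; see also [7, Remark 3.3]. These results give sufficient conditions, and [4], [5] suggest that the restriction $n_y>2$ can be discarded.

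However, [1] allows a merely bounded output matrix, remarks that drifts and output biases may be added, and describes the state bounds of its example only as continuous. Its intended application is energy management in buildings, where disturbances are irregular. A temperature driven by a white heat flux, for instance, has a Brownian component that no bounded input can cancel.

We solve the design problem for outputs perturbed by a fractional Brownian path of index $H$. Under strict feasibility, the condition
$$\int_0^1\gamma_y'(1-s^H)\,ds=+\infty$$
is almost surely necessary and sufficient for the penalty $\gamma_y$ to guarantee interiority. No regular growth of $\gamma_y$ is assumed. The main contribution is necessity: when the integral converges, interiority fails for *every* convex problem whose output constraint is binding, once the penalty weight is small. For the family of [1], the test reads $n_y\ge 2/H-2$. Hölder estimates of the kind used in [6] give sufficiency under strict inequality, but neither the critical case nor the converse. For Brownian paths, the range $n_y>2$ can thus be enlarged by its endpoint and no further.

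The proof estimates the time spent near the bound from above and from below, uniformly over the controls. Its probabilistic part has several antecedents. For Brownian motion, Abramson and Evans [8] showed that the contact set with a Lipschitz envelope is discrete, and integral tests at an extremum classically follow from path decomposition [9] and Jeulin's lemma [10]. We borrow the averaging argument of that lemma. For general $H$, the relevant persistence exponent is due to Molchan [11]. Sharp persistence asymptotics and the local structure at the maximum are studied in [12], [13]. We need an estimate under a cone, jointly with the oscillation of the path. We prove it directly, using Cameron–Martin shifts in the spirit of [14].

Section II states the problem. Section III bounds the force that the penalty exerts at an optimum. Section IV estimates the time spent near the bound. Section V combines the two into the integral test and an estimate of the distance to the bound. Examples and conclusions follow in Sections VI and VII. The Gaussian estimates are proved in the Appendix.

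## II. PRESENTATION OF THE PROBLEM

### A. Constrained problem and notations

Let $(X_t)_{t\in\mathbb R}$ be a fractional Brownian motion of index $H\in(0,1)$. This is the continuous centered Gaussian process with $X_0=0$ and $\mathbb E(X_t-X_s)^2=|t-s|^{2H}$. Brownian motion is the case $H=1/2$. One path is drawn and is known to the optimizer, so the control problem is deterministic.

Let $\mathcal U=\{u\in L^\infty[0,1]:\|u\|_\infty\le1\}$ and $U^{\rm ad}=\{u\in\mathcal U:\|y^u\|_\infty\le1\}$. We consider
$$\min_{u\in U^{\rm ad}}\Big[J(u)=\int_0^1\ell(x^u,u,t)\,dt\Big],\tag{1}$$
$$\dot x=A(t)x+B(t)u+w(t),\qquad x(0)=x_0,\qquad z=C(t)x+b(t).\tag{2}$$
The scalar output has either a rough bias or a rough gain:
$$y(t)=z(t)+\sigma(t)X_t,\tag{3a}$$
$$y(t)=e^{\sigma(t)X_t}z(t).\tag{3b}$$

The data $A,B,w$ are bounded and measurable. The data $C,b,\sigma$ are Lipschitz, and $\sigma$ does not vanish. The function $\ell$ is measurable in $t$ and $C^1$ in $(x,u)$, and both $\ell$ and its gradient in $(x,u)$ are bounded on bounded sets.

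A *problem* is any choice of such data, which may depend on the path. Thus (3a) covers $d\xi=(A\xi+Bu)\,dt+q\,dX$ and $y=C\xi$, for a constant vector $q$ with $C(t)q\neq0$ on $[0,1]$. To see this, set $x=\xi-qX$.

The map $u\mapsto y^u$ is affine. By Gronwall's lemma, the functions $z^u$, $u\in\mathcal U$, are uniformly bounded and uniformly Lipschitz, and there is $\Lambda>0$ such that
$$|J(u)-J(v)|\le\Lambda\|u-v\|_{L^1},\qquad \|y^u-y^v\|_\infty\le\Lambda\|u-v\|_{L^1}\tag{4}$$
for $u,v\in\mathcal U$.

*Assumption 1 (accessibility):* There are $\beta_0\in(0,1)$ and $u_i$ with $\|u_i\|_\infty\le1-\beta_0$ and $\|y^{u_i}\|_\infty\le1-\beta_0$.

The next assumption is used only where stated.

*Assumption 2 (convexity, binding constraint):* The function $\ell$ is convex in $(x,u)$, and $\inf_{\mathcal U}J<J^*:=\inf_{U^{\rm ad}}J$.

### B. Penalized problem

A *penalty* is an even, strictly convex, $C^1$ function from $(-1,1)$ to $[0,\infty)$ that tends to $+\infty$ at $\pm1$. It is extended by $+\infty$ elsewhere. Given penalties $\gamma_y,\gamma_u$ and $\epsilon>0$, the penalized problem is
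$$\min_{u\in U^{\rm ad}}\Big[K(u,\epsilon)=J(u)+\epsilon\int_0^1\big(\gamma_y(y^u)+\gamma_u(u)\big)dt\Big].\tag{5}$$
A *local solution* is a local minimizer for the $L^\infty$ norm that has finite cost.

Examples of penalties are $-\log(1-y^2)$ and the family of [1],
$$\gamma_y(y)=\Big(\frac1{\sqrt{1-y^2}}-\frac12\Big)^{n_y}.\tag{6}$$
The expression in parentheses is strictly log-convex, so (6) is a penalty for every $n_y>0$.

The analysis of [1] is organized around two conditions.

**(C1)** The solution of (5) is *strictly interior*: $\|u\|_\infty<1$ and $\|y^u\|_\infty<1$.

**(C2)** Every control with values in $(-1,1)$ and $\|y^u\|_\infty\ge1$ has $K(u,\epsilon)=+\infty$.

Let $\mathcal H_\epsilon=\ell+\epsilon(\gamma_y+\gamma_u)+p^T(Ax+Bu+w)$. Up to the substitution $u=\tanh\nu$, the algorithm of [1] solves (2) together with
$$\dot p=-\partial_x\mathcal H_\epsilon,\qquad p(1)=0,\qquad\partial_u\mathcal H_\epsilon=0.\tag{7}$$

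Set $g(r)=\gamma_y'(1-r)$ for $0<r\le1$, with $g(0)=+\infty$ and $g(r)=0$ for $r\ge1$. The *force* of $u\in U^{\rm ad}$ is
$$G(u)=\int_0^1g\big(1-|y^u(t)|\big)\,dt.$$
An *extremal* is a control $u\in U^{\rm ad}$, with $|u|<1$ a.e. and $G(u)<\infty$, that satisfies (7) a.e. for an absolutely continuous $p$. Its output is allowed to touch the bounds. Every strictly interior local solution is an extremal, by the usual first variation.

## III. FORCE EXERTED BY THE PENALTY

This section uses only the continuity of $X$. The first lemma relies on the homotopy of [1]. For smooth data, estimates of this type appear in [4], [5].

*Lemma 1:* Under Assumption 1, there is $\Lambda_1$ such that, for all $\epsilon>0$, every local solution $u$ of (5) satisfies
$$\|u\|_\infty<1,\qquad \epsilon G(u)\le\Lambda_1(1+\epsilon).$$

*Proof:* Put $\Gamma=\gamma_y(1-\beta_0/2)+\gamma_u(1-\beta_0/2)$. Let $0<\rho<1/2$, and suppose that $E=\{|u|\ge1-\rho\}$ has measure $|E|>0$. For small $\alpha\in(0,\rho)$, define
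$$v=u-\alpha\,{\rm sign}(u)\mathbf 1_E,\qquad\theta=\frac{2\Lambda\alpha|E|}{\beta_0},\qquad\tilde u=(1-\theta)v+\theta u_i.$$
Then $y^{\tilde u}=(1-\theta)y^u+\theta\zeta$, where $\zeta=y^{u_i}+\frac{1-\theta}{\theta}(y^v-y^u)$. By (4), $|\zeta|\le1-\beta_0/2$. Hence $\tilde u$ is admissible. Since the penalties are convex and nonnegative,
$$0\le K(\tilde u,\epsilon)-K(u,\epsilon)\le\Lambda(\alpha|E|+2\theta)+\epsilon\theta\Gamma-\epsilon\alpha|E|\,\gamma_u'(1-2\rho).$$
Division by $\alpha|E|$ bounds $\gamma_u'(1-2\rho)$ independently of $\rho$. But $\gamma_u'$ tends to $+\infty$ at $1$. Thus $|E|=0$ for small $\rho$, which is the first claim.

Next compare $u$ with $(1-\alpha)u+\alpha u_i$, divide by $\alpha$, and let $\alpha\downarrow0$. Finite cost gives $|y^u|<1$ a.e. The difference quotients of both penalties are at most $\Gamma$, and they decrease as $\alpha\downarrow0$. Monotone convergence yields
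$$\epsilon\int_0^1\gamma_y'(y^u)(y^u-y^{u_i})\,dt\le2\Lambda+\epsilon\Gamma.$$
The integrand is at least $|\gamma_y'(y^u)|(|y^u|-1+\beta_0)$. Separating the cases $|y^u|\ge1-\beta_0/2$ and $|y^u|<1-\beta_0/2$ shows that this is at least $\frac{\beta_0}2|\gamma_y'(y^u)|-g(\beta_0/2)$. The second claim follows. ∎

In particular, the input never touches its bounds, so the hypothesis on input contacts in [1, Assumption 3] is vacuous here.

*Lemma 2:* Under Assumptions 1 and 2, problem (5) has a unique solution $u_\epsilon$. Moreover, there are $\lambda,\epsilon_1>0$ such that every extremal $u$ with weight $\epsilon\le\epsilon_1$ satisfies $\epsilon G(u)\ge\lambda$.

*Proof:* The set $U^{\rm ad}$ is convex and weakly compact in $L^2$. The functional $K(\cdot,\epsilon)$ is finite at $u_i$, strictly convex on its domain, and lower semicontinuous by Fatou's lemma. This gives existence and uniqueness.

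By Assumption 2 and (4), there is $v$ with
$$\|v\|_\infty<1,\qquad\delta:=J^*-J(v)>0.\tag{8}$$
For an extremal $u$, integrating $\frac d{dt}\,p^T(x^v-x^u)$ over $[0,1]$ gives
$$0=J'(u)(v-u)+\epsilon\int_0^1\gamma_u'(u)(v-u)\,dt+\epsilon\int_0^1\gamma_y'(y^u)(y^v-y^u)\,dt.$$
By convexity and (4), the three terms are at most $-\delta$, $\epsilon\gamma_u(\|v\|_\infty)$ and $2\Lambda\epsilon G(u)$, respectively. Hence $\epsilon G(u)\ge\delta/(4\Lambda)$ for small $\epsilon$. ∎

An extremal therefore needs a force of order $1/\epsilon$. The next section determines whether an admissible output can produce it.

## IV. TIME SPENT BY THE OUTPUT NEAR ITS BOUND

### A. Elimination of the control

For $L\ge1$ and $t\in[0,1]$, define
$$D_L^\pm(t)=\max_{s\in[0,1]}\big(\pm(X_s-X_t)-L|s-t|\big),\qquad D_L=\min(D_L^+,D_L^-).$$
These functions are continuous and nonnegative. The function $D_L^\pm$ is the gap between $\pm X$ and its least $L$-Lipschitz majorant. The set $\mathcal Z_L=\{D_L=0\}$ is nonempty, since it contains the maximizers of $X$ on $[0,1]$.

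Let $\mathcal N=\{u\in U^{\rm ad}:\|y^u\|_\infty\ge1/2\}$, and write $e^u(t)=\|y^u\|_\infty-|y^u(t)|$.

*Lemma 3:* Fix a continuous path and a problem. For every sufficiently large $L$, every $u\in\mathcal N$ and every maximizer $\tau$ of $|y^u|$,
$$L^{-1}\min\{D_L(t),1\}\le e^u(t)\le L\big(|X_t-X_\tau|+|t-\tau|\big),\qquad t\in[0,1].\tag{9}$$
In particular, $\tau\in\mathcal Z_L$.

*Proof:* The upper bound follows from $e^u(t)\le|y^u(t)-y^u(\tau)|$ and the uniform bounds on $z^u$.

For the lower bound we may assume $\sigma>0$, because $D_L$ is unchanged when $X$ is replaced by $-X$. Put $\sigma_0=\min\sigma$ and $Y=\|y^u\|_\infty$. If $\phi$ is $L$-Lipschitz and $\pm X\le\phi$, then $\phi\mp X\ge D_L^\pm$, by the definition of $D_L^\pm$.

In case (3a), the functions $\phi_\pm=(Y\mp z^u)/\sigma$ majorize $\pm X$ and are Lipschitz uniformly in $u$. For large $L$,
$$Y\mp y^u=\sigma(\phi_\pm\mp X)\ge\sigma_0D_L^\pm,$$
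so $e^u\ge\sigma_0D_L$.

In case (3b), let $\bar z=\max\{|z^u|,\frac14\exp(-\|\sigma X\|_\infty)\}$. Then $|y^u|\le\bar z\exp(\sigma X)\le Y$. Thus $\phi=\sigma^{-1}\log(Y/\bar z)$ majorizes $X$, and it is Lipschitz uniformly in $u$. For large $L$,
$$e^u\ge Y\big(1-\exp(-\sigma(\phi-X))\big)\ge\tfrac14\min\{\sigma_0D_L^+,1\}.$$
In both cases (9) holds for large $L$. Taking $t=\tau$ gives $D_L(\tau)=0$. ∎

### B. Two estimates on the path

The first estimate bounds the probability that the path nearly touches a cone.

*Lemma 4:* Fix $L>0$ and $a\in(0,1]$, and let
$$\mathcal C_t(r)=\{X_{t+s}-X_t\le r+L|s|\ \text{ for all }|s|\le a\}.$$
There is $c=c(H,L,a)$ such that $\mathbb P(\mathcal C_t(r))\le c\,r^{1/H}$ for all $t$ and all $r>0$.

*Proof:* The proof is in Appendix A. ∎

The second estimate controls the oscillation at all possible contact times. Set
$$\omega_L(h)=\max\{|X_t-X_\tau|:\tau\in\mathcal Z_L,\ t\in[0,1],\ |t-\tau|\le h\}.$$

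*Lemma 5:* Fix $L\ge1$. Almost surely, $\mathcal Z_L$ is a finite subset of $(0,1)$. For every $\eta>0$, there are $k,h_0>0$ such that
$$\mathbb P\big(\omega_L(h)>kh^H\big)\le\eta\qquad\text{for all }0<h\le h_0.$$

*Proof:* The proof is in Appendix B. ∎

Neither estimate loses a logarithmic factor. This is what makes the test exact.

### C. Integrals along admissible outputs

Call *profile* a continuous nonincreasing map $f:[0,\infty)\to[0,\infty]$ that is finite on $(0,\infty)$ and zero on $[1,\infty)$. Let $\nu_f=-df$ be its Stieltjes measure on $(0,1]$. Tonelli's theorem gives
$$I(f):=\int_0^1f(s^H)\,ds=\int r^{1/H}\,\nu_f(dr),\qquad\int_0^1f(e^u)\,dt=\int{\rm meas}\{e^u\le r\}\,\nu_f(dr).$$
Define
$$\overline m_L(r)={\rm meas}\{t:\min(D_L(t),1)\le Lr\},\qquad\underline m_L(r)=\sup\{h\in[0,\tfrac12]:L(\omega_L(h)+h)\le r\}.$$
Let $\overline S_L(f)$ and $\underline S_L(f)$ be their integrals against $\nu_f$. These quantities depend on the path, but not on the problem or the control. Whenever (9) holds, ${\rm meas}\{e^u\le r\}$ lies between $\underline m_L(r)$ and $\overline m_L(r)$. Therefore
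$$\underline S_L(f)\le\int_0^1f(e^u)\,dt\le\overline S_L(f)\qquad\text{for all }u\in\mathcal N.\tag{10}$$

*Proposition 1:* For $L\ge1$ and $\eta>0$, there is $M\ge1$ such that every profile with $I(f)<\infty$ satisfies
$$\mathbb P\big(\overline S_L(f)>MI(f)\big)\le\eta,\qquad\mathbb P\big(\underline S_L(f)<I(f)/M\big)\le\eta.\tag{11}$$
Moreover, for each profile $f$, almost surely and for all integers $L\ge1$,
$$I(f)<\infty\ \Rightarrow\ \overline S_L(f)<\infty,\qquad I(f)=\infty\ \Rightarrow\ \underline S_L(f)=\infty.\tag{12}$$

*Proof:* By Lemma 5 and the continuity of $D_L$, there is $a\in(0,1/2)$ such that the event
$$\Omega_a=\{D_L>a\text{ on }[0,a]\cup[1-a,1]\}$$
has probability at least $1-\eta/2$. If $Lr\le a$, only times in $[a,1-a]$ contribute to $\overline m_L(r)$ on $\Omega_a$. At each such time, Lemma 4 applied to $X$ and $-X$ gives $\mathbb P(D_L(t)\le Lr)\le2c(Lr)^{1/H}$. If $Lr>a$, then $\overline m_L(r)\le1\le(Lr/a)^{1/H}$. Hence
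$$\mathbb E[\mathbf 1_{\Omega_a}\overline m_L(r)]\le c_1r^{1/H}\qquad\text{for all }r>0.$$
Integration against $\nu_f$ and Markov's inequality give the first bound in (11).

For the second bound, take $k,h_0$ from Lemma 5 with $\eta/2$ in place of $\eta$, and put
$$c_2=\min\{h_0,\ 1/2,\ (L(k+1))^{-1/H}\}.$$
For $r\le1$ and $h=c_2r^{1/H}$, the inequality $\omega_L(h)\le kh^H$ implies $L(\omega_L(h)+h)\le r$. Thus $\mathbb P(\underline m_L(r)<c_2r^{1/H})\le\eta/2$. The variable
$$W=\int\mathbf 1\{\underline m_L(r)<c_2r^{1/H}\}\,r^{1/H}\,\nu_f(dr)$$
therefore has mean at most $\eta I(f)/2$. With probability at least $1-\eta$ we have $W\le I(f)/2$, and then
$$\underline S_L(f)\ge c_2\big(I(f)-W\big)\ge c_2I(f)/2.$$

The first implication in (12) follows because $\eta$ is arbitrary. If $I(f)=\infty$, apply (11) to $f_n=\min(f,n)$. Since $\underline S_L(f)\ge\underline S_L(f_n)$ and $I(f_n)\uparrow\infty$, we obtain $\mathbb P(\underline S_L(f)<\infty)\le\eta$ for every $\eta$. ∎

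This already decides Condition (C2).

*Theorem 1:* Fix $H$ and $\gamma_y$. The following holds almost surely, for every $\gamma_u$ and $\epsilon>0$. If $\int_0^1\gamma_y(1-s^H)\,ds=\infty$, then (C2) holds for every problem. Otherwise, (C2) fails for every problem satisfying Assumptions 1 and 2.

*Proof:* Use the profile equal to $\gamma_y(1-r)-\gamma_y(0)$ on $[0,1]$. An output that leaves $[-1,1]$ does so on a set of positive measure, and so has infinite cost. If $\|y^u\|_\infty=1$, then $e^u=1-|y^u|$. By (10) and (12), $\int\gamma_y(y^u)\,dt$ is then infinite exactly when the integral in the statement is.

Under Assumptions 1 and 2, the control $v$ of (8) is not admissible. The segment from $u_i$ to $v$ thus contains a control with $\|u\|_\infty<1$ and $\|y^u\|_\infty=1$. In the convergent case, its penalized cost is finite. ∎

## V. MAIN RESULT AND CONSEQUENCES

### A. Exact criterion for penalty design

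*Theorem 2:* Fix $H\in(0,1)$ and a penalty $\gamma_y$, and let
$$I(g)=\int_0^1\gamma_y'(1-s^H)\,ds.$$
On an event of probability one, the following holds for every problem satisfying Assumption 1 and every input penalty $\gamma_u$.

1. If $I(g)=\infty$, then for every $\epsilon>0$, every local solution of (5) is strictly interior.
2. If $I(g)<\infty$ and Assumption 2 holds, there is $\epsilon_0>0$ such that, for all $\epsilon\in(0,\epsilon_0)$, no extremal exists and $\|y^{u_\epsilon}\|_\infty=1$. The contact times belong to a finite subset of $(0,1)$ that does not depend on $\epsilon$.

*Proof:* Work on the event where (12) holds for the profile $g$ and where $\mathcal Z_L$ is a finite subset of $(0,1)$ for all integers $L\ge1$. Given a problem, take an integer $L$ as in Lemma 3.

Suppose that $I(g)=\infty$, and let $u$ be a local solution. Lemma 1 gives $\|u\|_\infty<1$ and $G(u)<\infty$. If $\|y^u\|_\infty=1$, then (10) gives $G(u)\ge\underline S_L(g)=\infty$, a contradiction. This proves the first statement.

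Suppose that $I(g)<\infty$. For $u\in\mathcal N$ we have $1-|y^u|\ge e^u$, so $G(u)\le\overline S_L(g)$. Every other admissible control has $G(u)\le g(1/2)$. Hence
$$\sup_{u\in U^{\rm ad}}G(u)<\infty.\tag{13}$$
By Lemma 2, no extremal exists for small $\epsilon$. In particular, $u_\epsilon$ is not strictly interior. Since $\|u_\epsilon\|_\infty<1$ by Lemma 1, its output touches a bound. By Lemma 3, it does so only at times in $\mathcal Z_L$. ∎

By (13), the requirement $G(u)<\infty$ in the definition of an extremal is automatic in the second case. The boundary value problem (2), (7) then has no admissible solution, even one that touches the bound.

For the logarithm, $g(r)\sim1/r$ as $r\downarrow0$, so $I(g)<\infty$ for every $H<1$.

For $H=1/2$, Tonelli's theorem gives
$$I(g)=2\int_0^1rg(r)\,dr=2\int_0^1\big(\gamma_y(y)-\gamma_y(0)\big)\,dy.$$
Thus *a penalty guarantees interiority for Brownian paths if and only if it is not integrable*. For Lipschitz outputs, non-integrability is what makes a contact infinitely expensive, as in (C2), and [4], [5] show that interiority does not need it. For Brownian outputs, interiority needs exactly this property.

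### B. Distance to the constraint

Under Assumptions 1 and 2, define the *clearance* $\beta_\epsilon=1-\|y^{u_\epsilon}\|_\infty$. Let
$$\Phi(\beta)=\int_0^1g(\beta+s^H)\,ds.$$
If $I(g)=\infty$, then $\Phi$ is a continuous decreasing bijection from $(0,1)$ onto $(0,\infty)$.

Given the path and the penalties, say that a problem has *size at most $L$* if the conclusion of Lemma 3 holds with this $L$ and if, for all $\epsilon\le1/L$,

- local solutions satisfy $\epsilon G\le L$;
- extremals satisfy $\epsilon G\ge1/L$.

By Lemmas 1–3, every problem satisfying Assumptions 1 and 2 has finite size.

*Theorem 3:* Suppose that $I(g)=\infty$. For all $L\ge1$ and $\eta>0$, there are $M,\epsilon_0>0$ with the following property. For each $\epsilon\in(0,\epsilon_0)$, on an event of probability at least $1-\eta$, every problem of size at most $L$ that satisfies Assumptions 1 and 2 obeys
$$M^{-1}\le\epsilon\,\Phi(\beta_\epsilon)\le M.\tag{14}$$

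*Proof:* On the event of Theorem 2, $u_\epsilon$ is strictly interior, hence an extremal. For $\epsilon\le1/L$,
$$L^{-1}\le\epsilon G(u_\epsilon)=\epsilon\int_0^1g(\beta_\epsilon+e^{u_\epsilon})\,dt\le L.\tag{15}$$
If also $\epsilon g(1/2)<1/L$, the left inequality forces $u_\epsilon\in\mathcal N$.

Let $M_0$ be the constant of Proposition 1 for $L$ and $\eta/2$, and put $M=2LM_0$. Define deterministic numbers $\beta_-<\beta_+$ by $\epsilon\Phi(\beta_-)=M$ and $\epsilon\Phi(\beta_+)=1/M$. The profiles $f_\pm=g(\beta_\pm+\cdot)$ satisfy $I(f_\pm)=\Phi(\beta_\pm)$. By (11), with probability at least $1-\eta$,
$$\epsilon\overline S_L(f_+)\le\frac1{2L},\qquad\epsilon\underline S_L(f_-)\ge2L.$$
On this event, (10) shows that $\beta_\epsilon>\beta_+$ would contradict the left inequality of (15). Likewise, $\beta_\epsilon<\beta_-$ would contradict the right one. ∎

For the family (6), $\gamma_y(1-r)\asymp r^{-n_y/2}$ and $g(r)\asymp r^{-1-n_y/2}$ as $r\downarrow0$. Put
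$$n_*=\frac2H-2.$$
Then $I(g)=\infty$ exactly when $n_y\ge n_*$. As $\beta\downarrow0$, we have $\Phi(\beta)\asymp\log(1/\beta)$ if $n_y=n_*$, and $\Phi(\beta)\asymp\beta^{-(n_y-n_*)/2}$ if $n_y>n_*$. This gives Table I.

**TABLE I.** Behavior for small $\epsilon$ under Assumptions 1 and 2. The orders hold in the sense of Theorem 3.

| Output penalty | (C1), almost surely | Clearance |
|---|---|---|
| Logarithm, or (6) with $n_y<n_*$ | fails | $\beta_\epsilon=0$ |
| (6) with $n_y=n_*$ | holds | $\log(1/\beta_\epsilon)\asymp1/\epsilon$ |
| (6) with $n_y>n_*$ | holds | $\beta_\epsilon\asymp\epsilon^{2/(n_y-n_*)}$ |

For Brownian paths, $n_*=2$. The range $n_y>2$ proposed in [1] is then exactly the range in which the clearance is polynomial in $\epsilon$. By Theorem 1, Condition (C2) has the higher threshold $n_y\ge n_*+2$.

### C. Sampled data

In practice a path is sampled and interpolated, which makes it Lipschitz. This does not restore a clearance that is uniform in the sampling step.

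*Proposition 2:* Let Assumptions 1 and 2 hold, and fix $\epsilon>0$. Replace $X$ in (3a) or (3b) by continuous functions $X^k$ that converge uniformly to $X$. Then the clearances of the corresponding penalized solutions converge to $\beta_\epsilon$.

*Proof:* Write $K_k$ for the modified cost. The modified outputs converge to $y^u$ uniformly in $t$ and $u\in\mathcal U$. For large $k$, the control $u_i$ is therefore strictly feasible, and a unique solution $u^k$ exists as in Lemma 2.

Take a subsequence with $u^k\rightharpoonup u$ in $L^2$. Its outputs converge uniformly to $y^u$, so $u\in U^{\rm ad}$. Convexity and Fatou's lemma give $K(u,\epsilon)\le\liminf K_k(u^k,\epsilon)$.

For $\alpha\in(0,1)$, the control $v_\alpha=(1-\alpha)u_\epsilon+\alpha u_i$ is strictly interior, hence admissible for large $k$. Thus
$$K(u,\epsilon)\le\lim_kK_k(v_\alpha,\epsilon)=K(v_\alpha,\epsilon)\le(1-\alpha)K(u_\epsilon,\epsilon)+\alpha K(u_i,\epsilon).$$
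Letting $\alpha\downarrow0$ gives $u=u_\epsilon$. The whole sequence of outputs therefore converges uniformly to $y^{u_\epsilon}$. ∎

In the second case of Theorem 2, refining the data thus drives the clearance to zero while $\epsilon<\epsilon_0$ stays fixed.

## VI. EXAMPLES

### A. An integrator

Consider $\dot x=4u$, $x(0)=0$, $z=x$ and $\ell=-u$, with a constant $\sigma>0$ and either output (3a) or (3b). The event $\sigma\max_{[0,1]}|X|\le1/2$ has probability close to one when $\sigma$ is small. On this event, Assumption 1 holds with $u_i=0$. Every admissible control has $x(1)\le2$, so $J^*\ge-1/2>-1=\inf_{\mathcal U}J$. Assumption 2 holds too, and Table I applies.

With (3b), this problem belongs to the class stated in [1], with the bounded continuous output matrix $e^{\sigma X_t}$. The three assumptions of [1] hold, by the choice of $u_i$ and Lemmas 1 and 2. Given any $n_y$, take $H<2/(n_y+2)$. Almost surely on the above event, both (C1) and (C2) fail for small $\epsilon$. The sojourn estimate of [1, Lemma 3], whose proof treats the output matrix as constant, therefore needs a regularity hypothesis on that matrix.

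### B. Merely continuous bounds

No penalty works for all continuous biases. Given $\gamma_y$, let $g^{-1}$ be the inverse of $g$ on $(0,1]$, and define the continuous function
$$\psi(t)=\min\big\{\tfrac14,\ g^{-1}(|t-\tfrac12|^{-1/2})\big\},\qquad\psi(\tfrac12)=0.$$
Take $\dot x=u/4$, $x(0)=0$, $\ell=-u$ and
$$y=x+1-\tfrac12|t-\tfrac12|-\psi.$$
For $u\in\mathcal U$, we have $y\ge1/4$ and $1-y(t)\ge\psi(t)-x(1/2)$, with equality at $t=1/2$. A control is thus admissible exactly when $x(1/2)\le0$. Assumption 1 holds with $u_i=-1/2$, and Assumption 2 holds because $J^*=-1/2$.

Every admissible control has $G(u)\le\int_0^1g(\psi)\,dt<\infty$. By Lemmas 1 and 2, the penalized output touches its bound for all small $\epsilon$.

## VII. CONCLUSIONS AND FUTURE WORKS

For strictly feasible linear problems with a bounded input and a fractional Brownian perturbation of the output, one integral decides whether a penalty guarantees interiority. Below the threshold, the force of the penalty is bounded over all admissible trajectories. A small weight then cannot hold the output away from a binding constraint in any convex problem. For Brownian paths, the exponent range of [1] is optimal up to its endpoint, where the clearance is exponentially small.

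Two restrictions remain. The perturbation must reach the constrained output directly, so a white force acting on a double integrator with a position constraint is not covered. The path must also be known in advance. Finding the corresponding thresholds for integrated noise and for non-anticipating controls is left for future work.

## APPENDIX

We use the Cameron–Martin formula [15] in the following form. Let $Z$ be centered and jointly Gaussian with $X$, and let $f(s)=\mathbb E[X_sZ]$. For every measurable set of paths $\mathcal A$,
$$\mathbb E\big[\mathbf 1_{\{X\in\mathcal A\}}e^{\pm Z}\big]=e^{\mathbb EZ^2/2}\,\mathbb P(X\pm f\in\mathcal A).\tag{16}$$
The Cauchy–Schwarz inequality then gives
$$\mathbb P(X\in\mathcal A)^2\le e^{\mathbb EZ^2}\,\mathbb P(X+f\in\mathcal A)\,\mathbb P(X-f\in\mathcal A).\tag{17}$$

### A. Proof of Lemma 4

Let $F_L(r,a)=\mathbb P(\mathcal C_0(r))$. By stationarity of increments, this also equals $\mathbb P(\mathcal C_t(r))$. Self-similarity gives
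$$F_L(r,a)=F_{La^{1-H}}(ra^{-H},1).\tag{18}$$
It therefore suffices to bound $F_L(r):=F_L(r,1)$.

*1) The shifts:* Let $\varphi(s)=\min(|s|,1)$. We have
$$\varphi(s)=\int_{\mathbb R}(1-e^{is\xi})\,\chi(\xi)\,d\xi,\qquad\chi(\xi)=\frac{1-\cos\xi}{\pi\xi^2}.$$
The spectral measure of $X$ is a constant multiple of $|\xi|^{-1-2H}d\xi$, and $\int\chi(\xi)^2|\xi|^{1+2H}d\xi<\infty$ because $H<1$. Hence $\varphi(s)=\mathbb E[X_sZ_1]$ for some $Z_1$ in the Gaussian space of $X$. Let $N^2=\mathbb EZ_1^2$. By self-similarity, each function $h^H\varphi(s/h)$ is represented in the same way by a variable $Z_h$ of variance $N^2$.

*2) A counting bound:* For $0<h\le1$, let
$$\mathcal M_t=\{X_{t+s}<X_t\text{ whenever }h\le|s|\le1\}.$$
The events $\mathcal M_{jh}$, $0\le j\le\lfloor1/h\rfloor$, have equal probabilities. They are pairwise disjoint, since two of them would give $X_t<X_{t'}<X_t$. Thus $\mathbb P(\mathcal M_0)\le h$.

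*3) A recursion:* Let $r\le1$ and $h=r^{1/H}$. Apply (17) to the set of paths lying below $r+L|s|$ on $[-1,1]$, with $Z=2Z_h+LZ_1$. On this interval, $f(s)=2r\varphi(s/h)+L|s|$.

If $X+f$ belongs to the set, then $X_s\le-r<0$ for $h\le|s|\le1$, so $\mathcal M_0$ occurs. If $X-f$ belongs to it, then $X_s\le3r+2L|s|$ on $[-1,1]$. Therefore
$$F_L(r)^2\le e^{(2+L)^2N^2}\,r^{1/H}\,F_{2L}(3r).$$
Choose $a_0\in(0,1)$ with $2a_0^{1-H}=1$, and put $\kappa=3a_0^{-H}>1$. By (18),
$$F_{2L}(3r)\le F_{2L}(3r,a_0)=F_L(\kappa r).$$
The function $R(r)=r^{-1/H}F_L(r)$ thus satisfies
$$R(r)^2\le Q\,R(\kappa r)\quad\text{for }0<r\le1,\qquad Q=e^{(2+L)^2N^2}\kappa^{1/H}.$$
For $r\ge1$, we have $R(r)\le1\le Q$. Induction on $j$ gives $R\le Q$ on $[\kappa^{-j},\infty)$ for every $j$. This proves the lemma. ∎

### B. Proof of Lemma 5

By symmetry, it suffices to treat the zeros of $D_L^+$.

*1) The endpoints:* The sequence $2^{jH}X_{2^{-j}}$, $j\ge0$, is stationary Gaussian with unit variance. Its correlation at lag $j$ is
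$$\tfrac12\big(2^{-jH}+2^{jH}(1-(1-2^{-j})^{2H})\big),$$
which tends to zero. The sequence is therefore ergodic, and it almost surely exceeds $1$ infinitely often. Hence $\limsup_{s\downarrow0}X_s/s=\infty$, so $D_L^+(0)>0$. Time reversal gives $D_L^+(1)>0$. By continuity, the probability that all zeros lie in $[a,1-a]$ tends to one as $a\downarrow0$.

Fix $a\in(0,1/2)$ and $0<h\le a/2$. The constants below depend only on $H$, $L$ and $a$.

*2) Deviation from a chord:* Let $\Pi_t$ be the affine function that agrees with $X$ at $t\pm2h$, and set
$$V_t=h^{-H}\max_{[t-2h,\,t+2h]}|X-\Pi_t|.$$
We claim that, for $r>0$ and $v\ge0$,
$$\mathbb P\big(\mathcal C_t(r)\cap\{V_t\ge v\}\big)\le c_3\,(r+2h^H)^{1/H}e^{-v/c_4}.\tag{19}$$

We may take $t=0$. For $j\ge0$, divide $[-2h,2h]$ into $2^j$ intervals of half-length $\rho_j=2^{1-j}h$. To the interval with midpoint $m$, attach
$$Z_{j,m}=\rho_j^{-H}\big(X_m-\tfrac12X_{m-\rho_j}-\tfrac12X_{m+\rho_j}\big).$$
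Its variance is at most one. The covariance of two increments of length $\rho_j$ at lag $s$ is
$$q_j(s)=\tfrac12\big(|s+\rho_j|^{2H}+|s-\rho_j|^{2H}\big)-|s|^{2H},$$
so $|q_j|\le\rho_j^{2H}$. Consequently, for all $s$,
$$|\mathbb E[X_sZ_{j,m}]|=\tfrac12\rho_j^{-H}|q_j(m-s)-q_j(m)|\le\rho_j^H\le2h^H.$$
Formula (16), Markov's inequality and Lemma 4 now give, for $\zeta\ge0$,
$$\mathbb P\big(\mathcal C_0(r)\cap\{|Z_{j,m}|\ge\zeta\}\big)\le2e^{1/2-\zeta}\,c\,(r+2h^H)^{1/H}.\tag{20}$$

The piecewise affine interpolants of $X$ at levels $j$ and $j+1$ differ by at most $\rho_j^H\max_m|Z_{j,m}|$, and they converge uniformly to $X$. Hence
$$V_0\le\sum_{j\ge0}2^{H(1-j)}\max_m|Z_{j,m}|.$$
Put $c_4=\sum_{j\ge0}2^{H(1-j)}(1+j)$. If $V_0\ge v\ge c_4$, then $|Z_{j,m}|\ge v/c_4+j$ for some $j,m$. Summing (20) and using $\sum_j2^je^{-j}<\infty$ proves (19) for $v\ge c_4$. For $v<c_4$, it follows directly from Lemma 4.

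*3) Cells containing a contact:* Cover $[a,1-a]$ by the cells $[t,t+h]$ with $t\in\{a,a+h,\dots\}\cap[a,1-a]$. There are at most $2/h$ cells. Suppose that one of them contains a zero $\tau$ of $D_L^+$, so that
$$X_s-X_\tau\le L|s-\tau|\qquad\text{for all }s\in[0,1].\tag{21}$$
Let $\theta$ be the slope of $\Pi_t$. Taking $s=\tau\pm h$ gives $|\theta|h\le Lh+2V_th^H$. Since $h\le h^H$, it follows that
$$|X_s-X_\tau|\le(L+4V_t)h^H\qquad\text{for }|s-\tau|\le h.\tag{22}$$
Combining (21) with (22) at $s=t$ yields
$$X_s-X_t\le(2L+4V_t)h^H+L|s-t|\qquad\text{for all }s\in[0,1].$$
If $n\le V_t<n+1$ for an integer $n\ge0$, the event $\mathcal C_t((2L+4n+4)h^H)$ therefore occurs. By (19), the probability that the cell contains a zero and that $n\le V_t<n+1$ is at most
$$c_5\,h\,(1+n)^{1/H}e^{-n/c_4}.$$

*4) Conclusion:* Summing over the cells and over $n\ge n_0$, the expected number of cells that contain a zero and have $V_t\ge n_0$ is at most
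$$\pi(n_0)=2c_5\sum_{n\ge n_0}(1+n)^{1/H}e^{-n/c_4}.$$
This bound does not depend on $h$.

Take $n_0=0$ and let $h\downarrow0$ along a sequence. By Fatou's lemma, the number of zeros in $[a,1-a]$ has mean at most $\pi(0)$. Together with step 1, this shows that the zero set is almost surely a finite subset of $(0,1)$.

Finally, given $\eta$, choose $a$ such that $\mathbb P(\mathcal Z_L\not\subset[a,1-a])\le\eta/2$. Then choose $n_0$ with $2\pi(n_0)\le\eta/2$. Applying (22) to $X$ and $-X$ gives
$$\mathbb P\big(\omega_L(h)>(L+4n_0)h^H\big)\le\eta\qquad\text{for all }0<h\le a/2.$$
This proves the lemma. ∎
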